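# On the stationary points of the minimum output entropy problem for single-mode phase-insensitive Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Wilde and Guha used Lagrange multipliers to seek the passive state of given entropy that produces entropy most slowly under a single-mode gauge-covariant Gaussian semigroup. They could not exclude a super-exponentially decaying solution of their equations, and asked whether it is a second local extremum. We settle this for every such semigroup that creates photons, which leaves out only pure loss. The passive full-support solutions correspond one-to-one to *all* pairs of finite positive entropy and finite rate that the thermal bound allows. The non-thermal solutions decay like the reciprocal of a tower of exponentials. Each attains a sharp lower bound strictly above the thermal one: it minimizes the rate among all states of the same entropy whose Rényi divergence from it is finite for some order $\alpha>1$. At $\alpha=1$ it is not even a local minimizer. These solutions have no finite-time counterpart. For a phase-insensitive channel of nonzero gain that adds photons to the vacuum, thermal states are the only passive full-support stationary points of the output entropy at fixed input entropy.

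## I. Introduction

Among the inputs of given entropy to a single-mode phase-insensitive bosonic Gaussian channel (BGC), the thermal state has the least output entropy [1]. Several earlier attempts to prove this were variational. One embeds the channel in a semigroup $\Phi_t$, minimizes the initial rate $R$ of entropy increase at fixed entropy $S$, and tries to show that the Lagrange equations have only the thermal solution.

Qi, Wilde and Guha [2] followed this route for passive states, meaning Fock-diagonal states with non-increasing eigenvalues. When the semigroup creates photons, their analysis leaves a second possibility, a solution with super-exponential decay. They asked whether it is a genuine local extremum, and whether some further condition eliminates it. Knowing the global minimum does not answer either question.

Call a passive state of full support *stationary* if it solves the Lagrange equations of [2], recalled in (III.3). Let $R_{\rm th}(S)$ be the rate of the thermal state of entropy $S$. Our first result shows that uniqueness fails completely.

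**Theorem 1.** *Consider a single-mode gauge-covariant Gaussian semigroup with photon creation rate $\gamma_+>0$. The map $p\mapsto(S(p),R(p))$ is a bijection from the stationary states onto*
$$\{(S,R):\ 0<S<\infty,\ \ R_{\rm th}(S)\le R<\infty\}.$$
*Every non-thermal stationary state satisfies*
$$\ln\frac1{p_{n+1}}\sim\frac{p_{n-1}}{p_n}\qquad(n\to\infty),\tag{I.1}$$
*and $1/p_n$ lies between two towers of exponentials of height $n+O(1)$.*

Thus every state with finite positive entropy and finite rate shares both numbers with exactly one stationary state. Theorem 2 identifies the problem that each of these states solves, and Theorem 3 shows that they disappear at finite time.

Section II reviews earlier work, and Section III states the remaining results. Section IV justifies the formula for the rate. Section V solves the Lagrange equations, and Section VI proves Theorems 1 and 2. Section VII treats finite time, including gauge-contravariant channels, and Section VIII concludes.

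## II. Background

Lloyd *et al.* [3] introduced the infinitesimal problem and left open whether it has non-thermal local minima. De Palma, Trevisan and Giovannetti reduced the single-mode problem to passive states [4]. They then solved the pure-loss case by maximizing the entropy loss on truncated Fock spaces [5]. The recursion for ratios of consecutive eigenvalues, and its monotonicity, come from [5] and were extended to all gauge-covariant channels in [2]. Our Sections V and VI build on both.

The global single-mode minimum was determined in [1] using Schatten norms. Beigi and Rahimi-Keshari [6] obtained it again from a logarithmic Sobolev inequality. For finite-energy multimode inputs, a recent preprint [7] proves the entropy photon-number inequality, and hence thermal optimality for attenuators. Beigi and Mehrabi [8] treat multimode additive noise and a range of attenuators by another method.

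These results identify the global minimum. To our knowledge, the other stationary points have not been determined. Theorem 2 improves the infinitesimal bound of [1], [6], sharply, for states with very light spectral tails. Theorem 3 strengthens the single-mode result in a different direction: among passive states of full support, stationarity alone forces the state to be thermal.

## III. Set up and main results

A gauge-covariant BGC $\Phi$ with gain $\tau>0$ and noise $\nu\ge\max\{0,\tau-1\}$ acts on characteristic functions by
$$\chi(\xi)\mapsto\chi(\sqrt\tau\,\xi)\,e^{-(2\nu+1-\tau)|\xi|^2/2}.$$
It maps the thermal state of mean photon number $E$ to that of mean $\tau E+\nu$. A gauge-contravariant BGC has $-\sqrt\tau\,\xi^*$ in place of $\sqrt\tau\,\xi$, and $\nu\ge\tau$.

We identify Fock-diagonal states with probability distributions. The action on thermal states determines the transition probabilities $W(m|n)=\langle m|\Phi(|n\rangle\langle n|)|m\rangle$:
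$$\sum_mW(m|n)s^m=\psi\,\varphi^n,\qquad \psi=\frac1{1+\nu(1-s)},\qquad\varphi=1-\tau(1-s)\psi.\tag{III.1}$$

Fix $\gamma_+>0$ and $\gamma_-\ge0$ for the rest of the paper. The semigroup $\Phi_t$ with jump operators $\sqrt{\gamma_+}\,\hat a^\dagger$ and $\sqrt{\gamma_-}\,\hat a$ has
$$\tau=e^{(\gamma_+-\gamma_-)t},\qquad \nu=\gamma_+\int_0^te^{(\gamma_+-\gamma_-)s}\,ds.$$
This covers amplifiers, additive noise, and loss with thermal noise. For a state of finite entropy, define
$$R(\rho)=\liminf_{t\downarrow0}\frac{S(\Phi_t(\rho))-S(\rho)}t.$$

Let $\rho^\downarrow$ be the passive state whose entries $\rho^\downarrow_0\ge\rho_1^\downarrow\ge\cdots$ are the eigenvalues of $\rho$. We use two published theorems [4], [1]. For every gauge-covariant BGC and every state $\rho$ of finite entropy,
$$S(\Phi(\rho))\ge S(\Phi(\rho^\downarrow))\ge S(\Phi(\rho^{\rm th})),\tag{III.2}$$
where $\rho^{\rm th}$ is the thermal state of entropy $S(\rho)$. Hence $R(\rho)\ge R(\rho^\downarrow)\ge R_{\rm th}(S(\rho))$.

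The *slopes* of a passive state $p$ are $\omega_n=\ln(p_n/p_{n+1})\ge0$. Thermal states are those of constant slope. Lemma 2 will show that
$$R(p)=\sum_n(n+1)(\gamma_+p_n-\gamma_-p_{n+1})\,\omega_n.$$
The partial derivatives of $(\gamma_+x-\gamma_-y)\ln(x/y)$ are $A(\omega)$ and $-B(\omega)$, where $\omega=\ln(x/y)$ and
$$A(\omega)=\gamma_+(\omega+1)-\gamma_-e^{-\omega},\qquad B(\omega)=\gamma_+e^\omega+\gamma_-(\omega-1).$$
The Lagrange equations for $R+\mu S$ are therefore
$$G_n(p):=(n+1)A(\omega_n)-nB(\omega_{n-1})-\mu\ln p_n=c\qquad(n\ge0),\tag{III.3}$$
where the $B$ term is absent for $n=0$. A stationary state is a passive full-support solution for some real $\mu$ and $c$.

**Example.** For the quantum-limited amplifier ($\gamma_+=1$, $\gamma_-=0$), take $\mu=0$ and $c=2$. The equations become $(n+1)(\omega_n+1)=ne^{\omega_{n-1}}+2$, and the slopes are approximately
$$1,\quad1.359,\quad2.262,\quad6.701,\quad650,\quad10^{282},\ \dots$$
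This state has $S\approx0.819$. Its rate is exactly $2$ by (V.3) below, whereas $R_{\rm th}(S)\approx1.77$.

Given $p$, let $\mathcal T(p)$ be the set of states $\sigma$ of finite entropy such that, for some $\theta>0$,
$$\sigma^\downarrow_n\le p_n^{\theta}\quad\text{for infinitely many }n.$$
These states need not be Fock-diagonal.

**Theorem 2.** *Let $\gamma_+>0$, and let $p$ be a non-thermal stationary state with multiplier $\mu$.*

*(a) Every $\sigma\in\mathcal T(p)$ satisfies*
$$R(\sigma)+\mu S(\sigma)\ge R(p)+\mu S(p),\tag{III.4}$$
*with equality only if $\sigma^\downarrow=p$.*

*(b) The set $\mathcal T(p)$ contains every state $\sigma$ with $\sum_n\langle n|\sigma|n\rangle^\alpha p_n^{1-\alpha}<\infty$ for some $\alpha>1$.*

*(c) There are passive states $\hat p$ with $S(\hat p)=S(p)$, $R(\hat p)<R(p)$, and arbitrarily small relative entropy $D(\hat p\|p)$.*

The condition in (b) follows from finiteness of any quantum Rényi divergence of order $\alpha$ that is monotone under measurement. It also holds whenever $\sigma-p$ has finitely many nonzero Fock matrix elements. So no entropy-preserving change of finitely many matrix elements, however large, lowers the rate of $p$. In trace norm the conclusion is the opposite.

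**Corollary 1.** *Let $\gamma_+>0$ and $0<S_0<\infty$. Among passive states of entropy $S_0$ and finite rate, the thermal state is the only trace-norm local minimizer of $R$.*

Our last result concerns the output entropy itself.

**Theorem 3.** *Let $\Phi$ be a gauge-covariant or gauge-contravariant BGC with $\tau>0$ and $\nu>0$. Let $p$ be passive, and put $q=\Phi(p)$.*

*(a) If $p$ has full support, then the Lagrange equations*
$$-\sum_mW(m|n)\ln q_m+\kappa\ln p_n=c\qquad(n\ge0)\tag{III.5}$$
*hold for some real $\kappa$ and $c$ if and only if $p$ is thermal.*

*(b) If $0<S(p)<\infty$ and $p$ is a trace-norm local minimizer of the output entropy among passive states of the same entropy, then $p$ is thermal.*

## IV. The infinitesimal form

Our states decay so fast that differentiating the entropy term by term needs justification. For passive $p$, put
$$v_n=(n+1)(p_n-p_{n+1}),\qquad b_n=(n+1)p_{n+1},\qquad \ell(x)=\ln(1+1/x).$$
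Since $(n+1)p_n\to0$, the sequence $v$ is a probability distribution. Also $\omega_n=\ell(b_n/v_n)$. A bar will denote the same quantities for the output $\Phi(p)$.

Assume $\nu>0$, and define a stochastic kernel $K$ by $\sum_mK(m|n)s^m=\psi^2\varphi^n$. Both $\psi$ and $\varphi$ are probability generating functions. All coefficients of $\psi$ are positive and $\varphi'(0)>0$, so $K(m|n)>0$ for $m\ge n$. Parts (i) and (ii) below are intertwining relations of the kind studied in [9].

**Lemma 1.**

*(i) $\bar v=Kv$ and $\bar b=K(\tau b+\nu v)$. In particular, $\Phi(p)$ is passive.*

*(ii) If the sequence $f$ has bounded increments, then*
$$\sum_m[W(m|n+1)-W(m|n)]f_m=\tau\sum_mK(m|n)(f_{m+1}-f_m).$$

*(iii) The function $r(x)=\tau\,\ell(\tau x+\nu)/\ell(x)$ is strictly increasing on $(0,\infty)$, and $r<1$.*

*Proof.* Let $P$ be the generating function of $p$. Those of $b$ and $v$ are $P'$ and $((s-1)P)'$, and that of the output is $Q=\psi P(\varphi)$. We have $\varphi'=\tau\psi^2$ and $\psi'=\nu\psi^2$. Differentiating $(s-1)Q=\tau^{-1}(\varphi-1)P(\varphi)$ gives $\bar v=Kv$. Since $\tau+\nu(\varphi-1)=\tau\psi$,
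$$Q'=\psi^2\big[\tau P'(\varphi)+\nu P(\varphi)+\nu(\varphi-1)P'(\varphi)\big],$$
which is the formula for $\bar b$.

The sequence $m\mapsto\sum_{k>m}[W(k|n+1)-W(k|n)]$ has generating function $\psi\varphi^n(1-\varphi)/(1-s)=\tau\psi^2\varphi^n$. Summation by parts gives (ii).

The numerator and denominator of $r$ vanish at infinity. The ratio of their derivatives is
$$\frac{x}{x+\nu/\tau}\cdot\frac{x+1}{x+(\nu+1)/\tau},$$
which increases strictly to $1$ because $\nu>0$ and $\nu+1\ge\tau$. The number $r(x)$ is the average of this ratio over $(x,\infty)$ with weight $-\ell'$. This gives (iii). ∎

**Lemma 2.** *For passive $p$ of finite entropy, the limit defining $R(p)$ exists in $(-\infty,\infty]$ and equals $\gamma_+J_+-\gamma_-J_-$, where*
$$J_+=\sum_n(n+1)p_n\omega_n,\qquad J_-=\sum_nb_n\omega_n\in[0,1].$$
*Terms with a zero prefactor are omitted. In particular, a finite rate implies full support.*

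*Proof.* The bound on $J_-$ follows from $b_n\omega_n\le v_n$. The passive distribution $p(t)=\Phi_t(p)$ obeys $\dot p_n=j_{n-1}-j_n$, with $j_n=(n+1)(\gamma_+p_n-\gamma_-p_{n+1})$. Here $|j_n|\le\gamma_++\gamma_-$, and $j_n\to0$ as $n\to\infty$. For $0<\epsilon\le1$ put $\eta_\epsilon(x)=-\int_0^x[1+\ln(y+\epsilon)]\,dy$. Then
$$\frac d{dt}\sum_{n\le N}\eta_\epsilon(p_n)=\sum_{n<N}j_n\ln\frac{p_n+\epsilon}{p_{n+1}+\epsilon}-j_N\,\eta_\epsilon'(p_N).$$
Integrate in time, let $N\to\infty$, and then let $\epsilon\downarrow0$. The last term vanishes by dominated convergence. Monotone convergence applies separately to the $\gamma_+$ and $\gamma_-$ parts of the sum. It also applies to the left side, since $-2x\le\eta_\epsilon(x)\uparrow-x\ln x$. Hence
$$S(p(t))-S(p)=\int_0^t(\gamma_+J_+-\gamma_-J_-)(p(s))\,ds.$$

It remains to prove that the integrand is continuous at $s=0$. The terms of $J_-$ converge and are dominated by $v_n(s)$, which converge and have constant sum $1$. So $J_-$ is continuous there.

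Put $J=J_+-J_-=\sum_nv_n\omega_n$. Fatou's lemma gives $\liminf_{s\downarrow0}J(p(s))\ge J(p)$. The function $(v,b)\mapsto v\,\ell(b/v)$ is convex and homogeneous, so Lemma 1 gives
$$J(p(s))\le\sum_nv_n\,\ell(\tau b_n/v_n+\nu)\le J(p)/\tau.$$
Since $\tau\to1$ as $s\downarrow0$, the proof is complete. ∎

## V. Solutions of the Lagrange equations

Because $\gamma_+>0$, the function $A$ is an increasing bijection of $\mathbb R$. This is where pure loss differs, since for it $A$ is bounded above. We also have $B'=e^\omega A'$. The function $B-A$ is strictly convex and vanishes at $0$ together with its derivative. Therefore
$$h(\omega)=\frac{B(\omega)-A(\omega)}{\omega},\qquad h(0)=0,$$
increases strictly from $0$ to $\infty$ on $[0,\infty)$.

With $d_n=A(\omega_{n+1})-A(\omega_n)$, we have
$$G_{n+1}-G_n=(n+2)d_n-n[B(\omega_n)-B(\omega_{n-1})]-\omega_n[h(\omega_n)-\mu].\tag{V.1}$$
So (III.3) is equivalent to the recursion of [2],
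$$(n+2)d_n=n[B(\omega_n)-B(\omega_{n-1})]+\omega_n[h(\omega_n)-\mu].\tag{V.2}$$
It determines each $\omega_n$ as a continuous function of $(\omega_0,\mu)$. For $\omega_0>0$, induction gives the trichotomy found in [2]:

- If $\mu=h(\omega_0)$, the slopes are constant.
- If $\mu<h(\omega_0)$, they increase strictly.
- If $\mu>h(\omega_0)$, they decrease for as long as they are nonnegative.

Call $(\omega_0,\mu)$ *admissible* if $\omega_0>0$ and $\mu\le h(\omega_0)$.

**Lemma 3.** *Stationary states correspond bijectively to admissible pairs.*

*Proof.* An admissible pair gives slopes $\omega_n\ge\omega_0>0$, and hence a normalizable solution. The state determines the pair through (V.2) at $n=0$.

Conversely, let $p$ be stationary. If $\omega_0=0$, all slopes vanish, which is impossible. Suppose that $\delta=\mu-h(\omega_0)>0$. The slopes then decrease, and $B'\ge A'$ on $[0,\infty)$ gives
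$$(n+2)|d_n|\ge n|d_{n-1}|+\delta\omega_n.$$
Multiplying by $n+1$ and summing,
$$(n+1)(n+2)|d_n|\ge\delta\sum_{k\le n}(k+1)\omega_k\ge\tfrac\delta2(n+1)(n+2)\,\omega_n.$$
Since $\sum_n|d_n|\le A(\omega_0)-A(0)$, the slopes are summable. Then $p_n$ does not tend to zero, a contradiction. ∎

**Lemma 4.** *Let $p$ and $\tilde p$ correspond to distinct admissible pairs with $\omega_0\ge\tilde\omega_0$ and $\mu\le\tilde\mu$. Then $\omega_n>\tilde\omega_n$ for $n\ge1$, $\ \omega_n-\tilde\omega_n\to\infty$, and $S(p)<S(\tilde p)$.*

*Proof.* Equation (V.2) gives $d_0>\tilde d_0\ge0$. Suppose that $\omega_{n-1}\ge\tilde\omega_{n-1}$ and $d_{n-1}>\tilde d_{n-1}$. Then $\omega_n>\tilde\omega_n$, so the last term of (V.2) is at least as large for $p$ as for $\tilde p$. The function $B\circ A^{-1}$ is convex, with derivative $e^\omega$ at $A(\omega)$. Hence
$$(n+2)(d_n-\tilde d_n)\ge n\,e^{\tilde\omega_0}(d_{n-1}-\tilde d_{n-1}).$$
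This closes the induction and gives
$$d_n-\tilde d_n\ge\frac{2e^{n\tilde\omega_0}}{(n+1)(n+2)}(d_0-\tilde d_0)\to\infty.$$
As $A$ is Lipschitz on $[0,\infty)$, it follows that $\omega_n-\tilde\omega_n\to\infty$.

Finally, $p_n/\tilde p_n$ is non-increasing and $-\ln\tilde p_n$ is increasing. Gibbs' inequality and Chebyshev's association inequality give $S(p)<-\sum_np_n\ln\tilde p_n\le S(\tilde p)$. ∎

**Lemma 5.** *A non-thermal stationary state satisfies*
$$\ln(1/p_{n+1})\sim\omega_n\sim e^{\omega_{n-1}}=p_{n-1}/p_n,$$
*and $1/p_n$ lies between towers of height $n+O(1)$. In the situation of Lemma 4, $\ln\tilde p_n/\ln p_n\to0$.*

*Proof.* Comparison with the thermal state of slope $\omega_0$, by Lemma 4, shows that $\omega_n\to\infty$. The slopes increase, so $|\ln p_n|=O(n\,\omega_{n-1})$. Dividing (III.3) by $n$ gives $A(\omega_n)\sim B(\omega_{n-1})$, that is, $\omega_n\sim e^{\omega_{n-1}}$. The last term then dominates the sum $\ln(p_0/p_{n+1})=\sum_{k\le n}\omega_k$.

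For large $n$ we have $\omega_{n+1}-1\ge e^{\omega_n-1}$ and $\omega_{n+1}+1\le e^{\omega_n+1}$. Iterating gives the tower bounds.

The last claim is clear if $\tilde p$ is thermal. Otherwise $\ln\tilde p_{n+1}/\ln p_{n+1}\sim e^{\tilde\omega_{n-1}-\omega_{n-1}}\to0$. ∎

In particular $p_n\omega_n\sim p_{n-1}$, so every stationary state has finite rate. We may multiply (III.3) by $p_n$ and sum, since all the series converge absolutely. Using
$$p_nA(\omega_n)-p_{n+1}B(\omega_n)=(\gamma_+p_n-\gamma_-p_{n+1})\,\omega_n,$$
we obtain
$$R(p)+\mu S(p)=c=A(\omega_0)-\mu\ln p_0.\tag{V.3}$$
Since $p_n/p_0\le e^{-n\omega_0}$, dominated convergence shows that $p_0$ and $S(p)$ depend continuously on the admissible pair. By (V.3), so does $R(p)$.

Lemma 5 also answers the question in [2] about eliminating the extra solutions. They have all exponential moments of the photon number, so no requirement of finite moments removes them. For any $\epsilon>0$, however, the condition $\sum_np_n\omega_n^{1+\epsilon}<\infty$ leaves exactly the thermal states. At $\epsilon=0$ it removes nothing.

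## VI. Proof of Theorems 1 and 2

### A. Two variational lemmas

We first show that a heavier tail lowers the rate.

**Lemma 6.** *Let $q$ be a non-thermal stationary state. Let $t_n>0$ be eventually non-increasing, and suppose that, for large $n$,*
$$t_n\le q_{n-1}^2,\qquad \ln t_n=o(|\ln q_n|),\qquad t_n\ln(1/t_{n+1})=O(q_{n-2}^2).$$
*Then for every large $N$ there is a passive state $\hat q$ with $S(\hat q)=S(q)$ and $R(\hat q)<R(q)$ such that*
$$\hat q_n=q_n+O(q_N)\ \ (n=0,1),\qquad\hat q_n=q_n\ \ (2\le n\le N),\qquad\hat q_n=t_n\ \ (n>N).$$
*The hypotheses hold for $t_n=q_{n-1}^2$.*

*Proof.* Replace $q_n$ by $t_n$ for $n>N$. Both sequences are eventually at most $q_{n-1}^2$, and $x\ln(1/x)\le\sqrt x$. The mass and the entropy therefore change by $O(q_N)$.

As functions of $(q_0,q_1)$, mass and entropy have Jacobian $\ln(q_0/q_1)\ne0$. By the inverse function theorem, changes of size $O(q_N)$ in these two entries restore both. For large $N$ the resulting state is passive, and this correction changes $R$ by $O(q_N)$.

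The terms of $J_-$ with $n\ge N$ total $O(Nq_N)$ before and after the replacement. The corresponding terms of $J_+$ initially total at least
$$(N+1)\,q_N\ln(q_N/q_{N+1})\sim Nq_{N-1}.$$
Afterwards they total at most
$$(N+1)\,q_N\ln\frac1{t_{N+1}}+\sum_{n>N}(n+1)\,t_n\ln\frac1{t_{n+1}}=o(Nq_{N-1}).$$
Thus $R(\hat q)\le R(q)-(\gamma_+-o(1))Nq_{N-1}$.

For $t_n=q_{n-1}^2$, Lemma 5 gives $\ln q_{n-1}/\ln q_n\to0$ and $t_n\ln(1/t_{n+1})\sim2q_{n-1}q_{n-2}$, so the hypotheses hold. ∎

Next we show that a lighter tail cannot lower the Lagrangian. The idea is the classical one of a field of extremals, and Lemma 4 supplies the required ordering.

For a positive non-increasing probability vector $q=(q_0,\dots,q_N)$ with slopes $\xi_n$, define
$$F_N(q)=\sum_{n<N}(n+1)(\gamma_+q_n-\gamma_-q_{n+1})\,\xi_n-\mu\sum_{n\le N}q_n\ln q_n+(N+1)A(0)\,q_N.$$
With the convention $\xi_N=0$, we have $\partial F_N/\partial q_n=G_n(q)-\mu$ for $0\le n\le N$. Write $p^{(N)}$ for the normalized restriction of $p$ to $\{0,\dots,N\}$.

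**Lemma 7.** *Let $p$ be stationary with multiplier $\mu$, and let $N\ge1$. If $q_N\le p_N^{(N)}$, then $F_N(q)\ge F_N(p^{(N)})$.*

*Proof.* An upper bound on $F_N$ bounds every $q_n\xi_n$, since all other contributions are bounded. Starting from $q_0\ge1/(N+1)$, this bounds each $q_n$ away from zero. So a minimizer $q$ subject to $q_N\le p_N^{(N)}$ exists. We show that $q=p^{(N)}$.

The identity
$$1/q_N=\sum_{n\le N}\exp\Big(\sum_{n\le k<N}\xi_k\Big)\tag{VI.1}$$
shows that $q_N$ decreases strictly in each slope. Let $j$ be the first index with $q_j=q_N$. The uniform vector violates the constraint, so $j\ge1$.

Suppose that $q_i=\dots=q_k$ is a maximal block of equal entries with $i<k<j$. Since $A(0)=B(0)$ and $\xi_k>0$,
$$G_i\le A(0)-\mu\ln q_i<G_k.\tag{VI.2}$$
Moving a little mass from $k$ to $i$ is feasible and lowers $F_N$, a contradiction. Hence $q_0>\dots>q_j$.

Mass can therefore be moved freely among the indices below $j$, so $G_0=\dots=G_{j-1}$. In other words, $\xi_0,\dots,\xi_{j-1}$ are generated by (V.2). There are two cases.

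*Case $\xi_0\le\omega_0$.* If $(\xi_0,\mu)$ is admissible, Lemma 4 gives $\xi_k\le\omega_k$ for $k<j$. If it is not, the trichotomy gives $\xi_k\le\xi_0\le\omega_k$ for $k<j$. The remaining slopes of $q$ are zero. By (VI.1) and the constraint, $q=p^{(N)}$.

*Case $\xi_0>\omega_0$.* The pair $(\xi_0,\mu)$ is admissible. For $k<j$ the slopes $\xi_k$ increase and exceed $\omega_k$. Since $\xi_j=0$, equation (V.1) gives $G_j<G_{j-1}$, so moving mass from $j-1$ to $j$ lowers $F_N$. This move is feasible if $j<N$. If $j=N$, it is feasible because (VI.1) gives $q_N<p_N^{(N)}$. So this case cannot occur. ∎

### B. Proof of Theorem 2

*(a)* Put $q=\sigma^\downarrow$. By (III.2) it suffices to treat $q$. We may assume $R(q)<\infty$, so that $q$ has full support.

Let $\tilde p$ be stationary with the same $\mu$ and with $\tilde\omega_0$ slightly below $\omega_0$. It exists because $\mu<h(\omega_0)$. By Lemma 5, $2p_n^\theta\le\tilde p_n$ for large $n$. So for infinitely many $N$,
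$$q_N^{(N)}\le2q_N\le\tilde p_N\le\tilde p^{(N)}_N.$$
For these $N$, Lemma 7 gives $F_N(q^{(N)})\ge F_N(\tilde p^{(N)})$. Let $N\to\infty$. Lemma 2 and $(N+1)q_N\to0$ give
$$R(q)+\mu S(q)\ge R(\tilde p)+\mu S(\tilde p).$$
Letting $\tilde\omega_0\uparrow\omega_0$ proves (III.4).

Now suppose that equality holds. Then $q$ minimizes $R+\mu S$ over $\mathcal T(p)$. A passive state that differs from $q$ in finitely many entries is still in $\mathcal T(p)$. So (VI.2) rules out equal entries, and then $G_n(q)$ is constant. Thus $q$ is stationary with multiplier $\mu$. Let $\xi_0$ be its first slope.

If $\xi_0<\omega_0$, Lemma 5 gives $\ln q_n/\ln p_n\to0$, contrary to $q\in\mathcal T(p)$.

If $\xi_0>\omega_0$, then $q$ is non-thermal, and we apply Lemma 6 with one of two tails.

- If $q_{n-1}^2\le p_n$ infinitely often, take $t_n=q_{n-1}^2$.
- Otherwise $p_n<q_{n-1}^2$ for all large $n$, and we take $t_n=p_n$. Lemma 5 gives $\ln p_n/\ln q_n\to0$ and $p_n\ln(1/p_{n+1})\sim p_{n-1}\le q_{n-2}^2$, so the hypotheses hold.

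Either way, $\hat q$ lies in $\mathcal T(p)$, has the same entropy as $q$, and has a smaller rate. This contradicts minimality. Hence $\xi_0=\omega_0$ and $q=p$.

*(b)* The hypothesis gives $\langle n|\sigma|n\rangle=O(p_n^{1-1/\alpha})$. By the min-max principle,
$$\sigma_n^\downarrow\le\sum_{m\ge n}\langle m|\sigma|m\rangle=O(p_n^{1-1/\alpha}).$$
Thus $\sigma$ has finite entropy, and any $0<\theta<1-1/\alpha$ will do.

*(c)* Apply Lemma 6 to $p$ with $t_n=p_{n-1}^2$. Then
$$D(\hat p\|p)\le O(p_N)+\sum_{n>N}p_{n-1}^2\ln(1/p_n),$$
which tends to zero as $N\to\infty$ by Lemma 5. ∎

### C. Proof of Theorem 1

The decay statements are in Lemma 5. Fix $0<S_0<\infty$. Let $\beta_0$ be the slope of the thermal state of entropy $S_0$, and put $\mu_0=h(\beta_0)$.

By Lemma 4, a non-thermal stationary state has less entropy than the thermal state with the same first slope. If its entropy is $S_0$, it therefore has $\omega_0<\beta_0$ and $\mu<\mu_0$.

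*Existence.* Fix $\mu<\mu_0$, and put $\beta=h^{-1}(\max\{\mu,0\})<\beta_0$. The entropy is a continuous and strictly decreasing function of $\omega_0>\beta$. At $\omega_0=\beta_0$ it is less than $S_0$.

As $\omega_0\downarrow\beta$, the entropy eventually exceeds $S_0$. For $\mu>0$, it tends to the entropy of the thermal state of slope $\beta$. For $\mu\le0$, every slope tends to zero, so $p_0\to0$ and $S\ge\ln(1/p_0)\to\infty$.

Hence there is exactly one stationary state $p^\mu$ with entropy $S_0$ and multiplier $\mu$. By strict monotonicity, its first slope depends continuously on $\mu$. That slope lies in $(\beta,\beta_0)$, so it tends to $\beta_0$ as $\mu\uparrow\mu_0$. Therefore $R(p^\mu)$ is continuous and tends to $R_{\rm th}(S_0)$.

*Divergence of the rate.* Suppose that $R(p^\mu)$ stays bounded along a sequence $\mu\to-\infty$. We have $p_0\ge e^{-S_0}$ and $\gamma_+p_n\omega_n\le R+\gamma_-$. By induction on $n$, each $\omega_n$ stays bounded. Equation (V.2) gives $|\mu|\,\omega_n\le(n+2)d_n$, so each $\omega_n$ tends to zero. This forces $p_0\to0$, a contradiction. Thus $R(p^\mu)\to\infty$ as $\mu\to-\infty$.

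*Injectivity.* Given two distinct states in this family, one of them is at most the other at infinitely many indices. By Theorem 2(a), that one has a strictly larger rate.

It follows that $\mu\mapsto R(p^\mu)$ is a bijection from $(-\infty,\mu_0)$ onto $(R_{\rm th}(S_0),\infty)$. The thermal state supplies the endpoint. ∎

### D. Proof of Corollary 1

The thermal state is a global minimizer by (III.2). Let $p$ be any local minimizer of finite rate. It has full support.

Suppose that $p_i=\dots=p_k$ is a maximal block with $i<k$. By (VI.2), moving mass $\delta$ from $k$ to $i$ lowers $R$ at first order. It lowers $S$ by only $O(\delta^2)$, and moving mass $O(\delta^2)$ from $k$ to $k+1$ restores $S$. This contradicts local minimality, so $p$ is strictly decreasing.

The Lagrange rule now applies to $(p_0,\dots,p_N)$ for every $N$, with multipliers fixed by the equations for $n=0,1$. Hence $p$ is stationary. By Theorem 2(c) and Pinsker's inequality, it is thermal. ∎

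## VII. Finite time and gauge-contravariant BGCs

A Lagrange analysis at finite time was attempted by Shapiro for pure loss, as reported in [2]. We carry it out for $\nu>0$, by pairing the equations with the sequence $b-Ev$, which vanishes exactly for the thermal state of mean $E$. To our understanding, a related thermal defect is used in [7], together with second-order information at a minimizer. Here only the first-order equations are needed.

*Proof of Theorem 3.* A Fock-diagonal state has a radial characteristic function. On such states, a contravariant channel therefore agrees with the covariant channel having the same $\tau$ and $\nu$. So we may assume that $\Phi$ is covariant.

For any passive $p$ we have $q_m\ge p_0W(m|0)>0$. Lemma 1(i) gives $\bar b\ge\nu\bar v$, so $0\le\bar\omega_m\le\ell(\nu)$. Put $V_n=-\sum_mW(m|n)\ln q_m$. By Lemma 1(ii),
$$V_{n+1}-V_n=\tau\sum_mK(m|n)\,\bar\omega_m>0.\tag{VII.1}$$
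The inequality is strict because some $v_k$ is positive, which makes $\bar\omega_m>0$ for all $m\ge k$.

*(a)* If $p$ is thermal, then $V_n$ and $\ln p_n$ are both affine in $n$, so (III.5) holds. Conversely, (III.5) gives
$$\kappa\,\omega_n=\tau\sum_mK(m|n)\,\bar\omega_m.\tag{VII.2}$$
Hence $\kappa>0$, and the slopes $\omega_n$ are positive and bounded. Put
$$x_n=b_n/v_n,\qquad E=\inf_nx_n>0,\qquad\bar E=\tau E+\nu.$$
Then $\omega_n=\ell(x_n)$ and $\sup_n\omega_n=\ell(E)$. By Lemma 1(i),
$$\bar b-\bar E\bar v=\tau K(b-Ev)\ge0.\tag{VII.3}$$
Thus $\bar\omega_m\le\ell(\bar E)$. Taking the supremum over $n$ in (VII.2) gives
$$\kappa\le r(E).\tag{VII.4}$$

Now consider $I=\sum_m(\bar b_m-\bar E\bar v_m)\,\bar\omega_m$. By (VII.3), (VII.2) and Tonelli's theorem,
$$I=\kappa\sum_nv_n(x_n-E)\,\omega_n.$$
This is finite because $x\,\ell(x)\le1$.

On the other hand, $\bar b_m/\bar v_m$ is the average of $\tau x_n+\nu$ with weights $K(m|n)v_n/\bar v_m$. The function $(x-\bar E)\ell(x)$ is concave, since $x\,\ell(x)$ is concave and $\ell$ is convex. Jensen's inequality gives
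$$I\ge\sum_nv_n\,\tau(x_n-E)\,\ell(\tau x_n+\nu)=\sum_nv_n(x_n-E)\,r(x_n)\,\omega_n.$$
Combining the last two displays,
$$\sum_nv_n\,\omega_n\,(x_n-E)\,\big(r(x_n)-\kappa\big)\le0.$$
By (VII.4) and Lemma 1(iii), every term with $x_n>E$ is strictly positive. Therefore $x_n=E$ for all $n$, and $p$ is thermal.

*(b)* Decreasing rearrangement does not increase $\ell^1$ distances. By (III.2), $p$ is therefore a local minimizer among all Fock-diagonal states of the same entropy.

Its output entropy is finite. Indeed, $W(\cdot|n)$ has mean $\tau n+\nu$, and hence entropy $O(\ln(n+2))$. Also $\sum_np_n\ln(n+1)\le S(p)$, because $p_n\le1/(n+1)$.

If $\hat p$ differs from $p$ in finitely many entries, Gibbs' inequality gives
$$S(\Phi(\hat p))\le S(\Phi(p))+\sum_n(\hat p_n-p_n)V_n.\tag{VII.5}$$

Suppose that $p$ has finite support. Since $S(p)>0$, we have $p_1>0$. Move mass $\delta$ from level $1$ to level $0$, which lowers the entropy by $O(\delta)$. Then move mass $\epsilon$ from level $0$ to an empty level, which raises it by $(1+o(1))\,\epsilon\ln(1/\epsilon)$. Some $\epsilon=o(\delta)$ restores the entropy. The sum in (VII.5) is then $-\delta(V_1-V_0)+o(\delta)$, which is negative by (VII.1). This contradicts local minimality.

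So $p$ has full support. By (VII.5), it locally minimizes the linear function $\sum_{n\le N}\hat p_nV_n$ of the first $N+1$ entries, at fixed mass and entropy. For all $N$ with $p_N<p_0$, the Lagrange rule gives (III.5) for $n\le N$, with multipliers independent of $N$. Part (a) completes the proof. ∎

## VIII. Conclusion

For every single-mode gauge-covariant Gaussian semigroup that creates photons, the non-thermal solutions left open in [2] exist, and they realize every finite rate above the thermal one. Each is the exact optimizer among states whose spectral tail is about as light as its own. No test that varies finitely many Fock matrix elements can discard them, although an arbitrarily small change of the infinite tail can. The obstruction comes from the passage to the infinitesimal problem, since the finite-time equations have only thermal solutions among passive states of full support.

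The lower bound in Theorem 2 covers non-diagonal states, but our classifications of stationary points and local minimizers are restricted to passive ones. We have not determined whether every trace-norm local minimizer among all states is a displaced thermal state.
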